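# Spectral Estimators for Multi-Index Models with Any Number of Indices: Asymptotics, Rates and Optimal Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precise analyses of spectral estimators for multi-index models keep the number $p$ of indices fixed while the sample size $n$ and the dimension $d$ grow proportionally. We remove this restriction. For every $p\le d$ and every link function, possibly changing with $d$, we locate the leading eigenvalues of the spectral matrix and compute the eigenprojections of its outliers. Away from the bulk edge, both are determined up to an error $n^{-1/2+\varepsilon}$. The preprocessing may take values in the symmetric matrices of any fixed size $r$, and repeated outliers need no extra hypothesis. We also find the optimal weak recovery threshold for each $r$. The proofs do not split the data into a signal block and a noise block. They insert the samples one at a time along a path on which the resolvent is nearly a martingale.

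## 1 Introduction

In a multi-index model one observes $n$ independent pairs $(a_i,y_i)$ with $a_i\in\mathbb R^d$ and
$$y_i=q\big(\langle a_i,w_1^*\rangle,\dots,\langle a_i,w_p^*\rangle,\epsilon_i\big),\tag{1}$$
where $\epsilon_i$ is independent noise. The goal is to learn about the signal space $\mathcal W=\mathrm{span}\{w_1^*,\dots,w_p^*\}$. A spectral estimator returns the leading eigenvectors of
$$D=\frac1n\sum_{i=1}^n\mathcal T(y_i)\otimes a_ia_i^\top\in\mathbb R^{rd\times rd},\tag{2}$$
where the preprocessing $\mathcal T(y)$ is a symmetric $r\times r$ matrix.

For Gaussian $a_i$, $n\asymp d$ and $r=1$, Kovačević, Zhang and Mondelli [KZM25] found the limits of the leading eigenvalues, the overlaps, and the best recovery threshold. Krzakala, Mergny and Piccolo [KMP26] then established the transition of the top eigenvalue for every fixed $r$.

Both papers fix $p$ and $q$, and their proofs depend on this. They condition on the $p$ relevant coordinates and treat the other $d-p$ as independent noise. For a network whose width is proportional to $d$, the signal block is no longer small. When $p=d$, there is no noise block at all.

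We show that the phase transition does not need the low-dimensional hypothesis. By Bessel's inequality, a bounded function of the label can correlate appreciably with only boundedly many orthogonal quadratic forms of the data. This turns out to be all the structure required.

**Main contributions.** The following hold for an arbitrary dependence of $y$ on $a$.

1. We locate the top $o(d)$ eigenvalues of $D$. Outliers are located within $n^{-1/2+\varepsilon}$, with constants independent of $p$ and $q$ (Theorem 4.1).
2. We compute the outlier eigenprojections to the same accuracy (Theorem 4.2). Even for fixed $p$, this adds a rate, removes the eigenspace invariance hypothesis of [KZM25], and turns the positive lower bound on the overlap in [KMP26] into a formula.
3. We determine the optimal threshold for each size $r$ (Theorem 4.3). The thresholds of [KZM25] and [KMP26] are the cases $r=1$ and $r\ge p$. All the intermediate thresholds can be distinct.

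## 2 Related work

**Multi-index models.** For fixed $p$, Troiani et al. [TDD+24] identified the weak recovery threshold of approximate message passing (AMP). Defilippis et al. [DKLM26] study targets with many features of decaying strength. They apply [KZM25] at fixed width and let the width grow only after $d\to\infty$. At a given sample ratio, our results let width and dimension grow together.

**Spectral estimators.** The single-index theory is due to Lu and Li [LL20] and Mondelli and Montanari [MM19]. Matrix-valued preprocessing was proposed in [DDM+25].

The strongest earlier result we know for (2) is [KMP26]. For Gaussian data and a fixed model, its main theorems give the bulk law, the limit in probability of the top eigenvalue, a positive overlap above the transition, and the optimal threshold over all $r$. Our deterministic equations are theirs, written on $\mathbb R^{rd}$ rather than on a fixed signal block. A variational formula for the edge also appears there, and they report that Montanari and Saeed obtained it independently. Our contribution is to prove these equations quantitatively and without any index structure.

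**Random matrix tools.** Péché [Péc26] studies the limiting spectrum of covariance matrices with data-dependent scalar weights, and outliers caused by weights that depend on a projection.

Concentration of quadratic forms as a substitute for independence goes back to [BZ08]. It underlies recent local laws for sample covariance matrices [FMPW26, MaM26, QF26]. The summands in (2) differ from theirs in being sign-indefinite and matrix-weighted.

Our argument combines two known ideas. One is the sample-by-sample barrier method [BSS12, SV13, CT18]. The other is to follow a resolvent along a characteristic [vSW19]. The final finite-rank step is standard [BGN11].

## 3 Preliminaries

**Notation.** Eigenvalues are listed in decreasing order, and $(\lambda_j^D,v_j^D)$ are orthonormal eigenpairs of $D$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. A scalar added to a matrix means a multiple of the identity.

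All objects may depend on $d$. Constants $C,c>0$ depend only on the constants in the assumptions and on parameters declared fixed. An event holds *with overwhelming probability* (w.o.p.) if, for every $A$, it fails with probability at most $n^{-A}$ for all large $d$.

**Model and weak recovery.** The pairs $(a_i,y_i)$ are i.i.d. copies of $(a,y)$, where $y$ lies in any measurable space. Put $Z=\mathcal T(y)$ and $Z_i=\mathcal T(y_i)$. We assume throughout:

- **(A1)** $\mathbb E\,aa^\top=I_d$. For each $k\ge2$ there is $C_k$ such that $\|a^\top Ba-\operatorname{tr}B\|_{L^k}\le C_k\|B\|_F$ for all deterministic $B$.
- **(A2)** The size $r$ is fixed, and $\delta:=n/d\in[\delta_0,1/\delta_0]$ for a fixed $\delta_0>0$.
- **(A3)** $\|Z\|\le C_0$ almost surely.

The standard Gaussian design satisfies (A1) and is our main case. Nothing is assumed about the law of $y$ given $a$, so (1) is covered for all $p\le d$ and all $q$.

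To bound eigenvalues from below at the edge, we must exclude values of $Z$ that are too rare to be sampled. We use the following only where stated.

- **(A4)** For every $t>0$, $\ \liminf_d\inf_{\xi\in\operatorname{supp}Z}\mathbb P(\|Z-\xi\|\le t)>0$.

By compactness, (A4) holds whenever the law of $Z$ does not depend on $d$, as in [KZM25, KMP26].

When $p\asymp d$, even a random vector correlates with $\mathcal W$. We therefore ask for correlation with boundedly many directions.

**Definition 3.1.** The eigenvector $v_1^D$ achieves *weak recovery* if there are deterministic subspaces $\mathcal U\subset\mathbb R^d$ of bounded dimension such that $\liminf_d\|(I_r\otimes\Pi_{\mathcal U})v_1^D\|>0$ almost surely.

Here $\Pi_{\mathcal U}$ is the orthogonal projection, and $\mathcal U$ may depend on the model but not on the sample. For Gaussian designs our positive result has $\mathcal U\subset\mathcal W$. For fixed $p$ it therefore gives weak recovery in the usual sense.

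## 4 Main results

Call a symmetric $r\times r$ matrix $\alpha$ *admissible* if $\alpha\succ0$ and $\alpha\succ\xi$ for all $\xi\in\operatorname{supp}Z$. Define
$$\varphi_\alpha(Z)=Z+Z(\alpha-Z)^{-1}Z,\qquad \Psi(\alpha)=\frac\alpha\delta+\mathbb E\varphi_\alpha(Z),\qquad R(\alpha)=\mathbb E[\varphi_\alpha(Z)\otimes aa^\top],$$
and let $\lambda_+=\inf_\alpha\lambda_1(\Psi(\alpha))$, the infimum being over admissible $\alpha$.

For $\lambda>\lambda_+$, the equation $\Psi(\alpha)=\lambda I_r$ has a largest admissible solution $\alpha(\lambda)$ (Lemma A.2). Set
$$H(\lambda)=\lambda-R(\alpha(\lambda)).$$
The same lemma shows that $H'\succeq I$. Hence the equation
$$\lambda=\lambda_j\big(R(\alpha(\lambda))\big)$$
has at most one root in $(\lambda_+,\infty)$. Let $\Lambda_j$ be this root, and put $\Lambda_j=\lambda_+$ if there is none.

**Theorem 4.1 (Eigenvalues).** *Fix $\kappa,\varepsilon>0$.*

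*(a) At most $C$ of the $\Lambda_j$ exceed $\lambda_++\kappa$, and w.o.p.*
$$\max_{j\le rd}\big|\max\{\lambda_j^D,\lambda_++\kappa\}-\max\{\Lambda_j,\lambda_++\kappa\}\big|\le n^{-1/2+\varepsilon}.$$

*(b) If (A4) holds and $j_d=o(d)$, then $\max_{j\le j_d}|\lambda_j^D-\Lambda_j|\le\kappa$ w.o.p. In particular, this maximum tends to zero almost surely.*

To compare with [KZM25, Theorem 4.1], take $r=1$, Gaussian data and fixed $p$. Then $\Psi$ is their $\psi_\delta$, and $R(\alpha)$ restricted to $\mathcal W$ is their $R^\infty(\alpha)$. On $\mathcal W^\perp$ we have $H=\alpha/\delta>0$. So $\det H=0$ is their outlier equation. The scale $n^{-1/2}$ is that of outlier fluctuations in the spiked covariance model [Pau07].

For an outlier location $\Lambda>\lambda_+$, let the columns of $V$ be an orthonormal basis of $\ker H(\Lambda)$, and put
$$P_\Lambda=V\big(V^\top H'(\Lambda)V\big)^{-1}V^\top.$$

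**Theorem 4.2 (Eigenvectors).** *Fix $\kappa,\varepsilon>0$, and let $x,x'\in\mathbb R^{rd}$ be deterministic unit vectors.*

*(a) Let $\lambda_++\kappa\le b_1<b_2$, with $b_1$ and $b_2$ at distance at least $\kappa$ from every $\Lambda_j$. Then w.o.p.*
$$\Big|\sum_{j:\,\lambda_j^D\in[b_1,b_2]}\langle x,v_j^D\rangle\langle v_j^D,x'\rangle-\sum_{\Lambda\in[b_1,b_2]}x^\top P_\Lambda x'\Big|\le n^{-1/2+\varepsilon},$$
*where the second sum runs over the distinct outlier locations.*

*(b) Suppose no $\Lambda_j$ lies in $(\lambda_+,\lambda_++\kappa)$. For fixed $t\in(0,\kappa/4]$, w.o.p.*
$$\sum_{j:\,|\lambda_j^D-\lambda_+|\le t}\langle x,v_j^D\rangle^2\le2t\Big(\|H(\lambda_++t)^{-1}\|+\frac3\kappa\Big).$$

For $r=1$ and $\alpha=\alpha(\Lambda)$, the formula in (a) reads
$$P_\Lambda=\Psi'(\alpha)\,V\big(\Psi'(\alpha)-V^\top R'(\alpha)V\big)^{-1}V^\top.$$
The invariance hypothesis of [KZM25, Theorem 4.2] makes $V^\top R'V$ a multiple of the identity, and we then recover their formula. (The plus sign in their displayed denominator should be a minus, as in their finite-$n$ identity.)

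The bound in (b) is $O(t)$ away from criticality, that is, when $H^{-1}$ stays bounded near $\lambda_+$. Eigenvectors at the edge then have vanishing overlaps.

For the threshold, let $E(y)=\mathbb E[aa^\top-I_d\mid y]$. For $U\in\mathbb R^{d\times r}$ with orthonormal columns put $E_U=U^\top E(y)U$, and define
$$\gamma_r=\max_U\big\|\mathbb E[E_U\otimes E_U]\big\|.$$
Call a preprocessing *regular* if it satisfies (A3) and (A4) and $|\lambda_+|$ is bounded away from zero. The last condition excludes cases in which the top eigenspace is a large kernel of $D$.

**Theorem 4.3 (Optimal threshold).** *Fix $r$ and $\kappa>0$.*

*(a) If $\delta\gamma_r\le1$, then $\Lambda_1=\lambda_+$ for every bounded preprocessing of size $r$. If $\delta\gamma_r\le1-\kappa$ and the preprocessing is regular, then*
$$\sum_{j\le j_d}\langle x,v_j^D\rangle^2\to0\quad\text{almost surely}$$
*for every deterministic unit vector $x$ and every $j_d=o(d)$. In particular, weak recovery fails.*

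*(b) If $\delta\gamma_r\ge1+\kappa$, there is a regular preprocessing of size $r$ for which $\Lambda_1\ge\lambda_++c$ and $v_1^D$ achieves weak recovery. For model (1) with Gaussian design, one can take $\mathcal U\subset\mathcal W$.*

The optimal threshold at size $r$ is thus $1/\gamma_r$. The preprocessing in (b) is a discretization of $\theta E_U(I+\theta E_U)^{-1}$, a form taken from [MM19, DDM+25]. For Gaussian designs it is unchanged when the signals are rotated, so building it does not require knowing their orientation.

**Remark 4.4.** We have $\gamma_1=\max_{\|u\|=1}\mathbb E(u^\top E(y)u)^2$, which gives the threshold of [KZM25]. Put $\gamma_\infty=\|\mathbb E[E(y)\otimes E(y)]\|$. For Gaussian designs and $r\ge p$ we have $\gamma_r=\gamma_\infty$, which gives the threshold of [TDD+24, KMP26]. In general,
$$0\le\gamma_\infty-\gamma_r\le\frac{4\,\mathbb E\|E(y)\|_F^2}{\sqrt r}\le\frac{4C_2^2\,\chi^2(P_{a,y}\,\|\,P_a\otimes P_y)}{\sqrt r}.\tag{3}$$
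So if the label carries bounded $\chi^2$-information, a size independent of $p$ and $d$ approximates $\gamma_\infty$ to any given accuracy. This includes all labels with a bounded number of classes. The proof of (3) is in Appendix E.

**Examples.** Both examples have Gaussian design and orthonormal signals, and $s_k=\langle a,w_k^*\rangle$.

*Networks of any width.* Let $y=\sum_{k\le p}\sigma_k(s_k)+\epsilon$ with even $\sigma_k$ and any $p\le d$, and take $r=1$. By sign symmetry, $w_k^*$ is an eigenvector of $R(\alpha)$ with eigenvalue $R_k(\alpha)=\mathbb E[\alpha Zs_k^2/(\alpha-Z)]$. Neuron $k$ gives an outlier location exactly when $\Psi=R_k$ has an admissible root with $\Psi'>0$. If that outlier is simple and isolated, its squared overlap with $w_k^*$ is $\Psi'/(\Psi'-R_k')$ at the root, up to $n^{-1/2+\varepsilon}$.

*Every size matters.* Let $y=(u,|\langle u,s\rangle|)$ with $u$ independent and uniform on $\mathbb S^{p-1}$. On $\mathcal W$ we have $E(y)=(\langle u,s\rangle^2-1)uu^\top$. For any frame $U$ in $\mathcal W$, the fourth moments of the sphere give
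$$\mathbb E\,E_U^2=\frac{2(r+2)}{p(p+2)}I_r.$$
So $I_r$ is a Perron eigenvector of $M\mapsto\mathbb E[E_UME_U]$. Hence $1/\gamma_r=p(p+2)/(2r+4)$ for $1\le r\le p$, which is strictly decreasing in $r$.

## 5 Proof techniques

**A substitute for the signal block.** Fix $\lambda>\lambda_+$ and write $\alpha=\alpha(\lambda)$. Since $\Psi(\alpha)=\lambda$,
$$H(\lambda)=\frac\alpha\delta\otimes I_d-K,\qquad K=\mathbb E[\varphi_\alpha(Z)\otimes E(y)].\tag{4}$$
The matrix $K$ may have full rank, but $\|K\|_F\le C$ by Lemma A.1. Hence some deterministic $L\succeq0$ of bounded rank makes $H(\lambda)+L$ positive definite.

**Inserting the samples.** We move from $H(\lambda)+L$ to $\lambda-D+L$ in $n$ steps. Step $i$ replaces $R(\alpha)/n$ by $Z_i\otimes a_ia_i^\top/n$.

Suppose the normalized partial trace of the current inverse $G$ is close to $\alpha^{-1}$. By Woodbury's identity, the new sample then changes $G$ by about
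$$\frac1nG\big(\varphi_\alpha(Z_i)\otimes a_ia_i^\top\big)G.$$
Its conditional mean $GR(\alpha)G/n$ is cancelled by the deterministic part of the step. This uses only that the pair $(a_i,Z_i)$ is independent of the past. The dependence inside the pair plays no role.

The main work is to show that the matrix never becomes singular. The squared Frobenius norm of $G$ obeys a Riccati inequality, and stability of $\alpha(\lambda)$ places its blow-up time after the last step. Given this, high Schatten norms obey linear inequalities, which control $\|G\|$. Appendix B contains this argument.

**From the resolvent to the theorems.** Removing $L$ is a bounded-rank perturbation. Counting eigenvalues gives Theorem 4.1(a), and analytic continuation gives the lower bound at the edge (Appendix C). A thin contour gives Theorem 4.2 (Appendix D). An operator Cauchy–Schwarz inequality gives Theorem 4.3 (Appendix E).

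## 6 Concluding remarks

In the proportional regime, the leading spectrum of (2) depends on the model only through the law of $Z$ and the conditional second moment $\mathbb E[aa^\top\mid Z]$, however many indices there are.

Our rates hold at a fixed distance from the edge, and we do not resolve the critical window. At exact criticality, Theorem 4.2(b) is informative only if $t\|H(\lambda_++t)^{-1}\|\to0$. The optimality in Theorem 4.3 is among estimators of the form (2). Whether $1/\gamma_\infty$ is a barrier for wider classes of algorithms when $p$ grows is left open.

## Appendix A. The deterministic equations

Multiplying $Z$ by a positive constant multiplies $D$, $\alpha$, $\lambda_+$ and $\Lambda_j$ by that constant. In Appendices A–D we therefore assume $\|Z\|\le1$. We also assume $\kappa\le1$ and that $\varepsilon$ is small. Put $\lambda^*=2/\delta_0+4$.

**Lemma A.1.** *Let $Y$ be a random symmetric $r\times r$ matrix, jointly distributed with $a$, with $\|Y\|\le b$. Then*
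$$\|\mathbb E[Y\otimes aa^\top]\|\le b,\qquad\|\mathbb E[Y\otimes(aa^\top-I)]\|_F\le Cb.$$

*Proof.* The first bound follows from $\pm Y\otimes aa^\top\preceq bI\otimes aa^\top$. For the second, the block $N=\mathbb E[Y_{kl}(aa^\top-I)]$ satisfies
$$\|N\|_F^2=\mathbb E[Y_{kl}(a^\top Na-\operatorname{tr}N)]\le bC_2\|N\|_F.\qquad\blacksquare$$

For admissible $\alpha$, define the order-preserving linear map on symmetric matrices
$$S_\alpha(B)=\delta\,\mathbb E\big[Z(\alpha-Z)^{-1}B(\alpha-Z)^{-1}Z\big].$$
The differential of $\Psi$ at $\alpha$ is $(\mathrm{id}-S_\alpha)/\delta$.

**Lemma A.2.** *Let $\lambda>\lambda_+$.*

1. *The admissible $\alpha$ with $\Psi(\alpha)\preceq\lambda$ have a largest element $\alpha(\lambda)$, and $\Psi(\alpha(\lambda))=\lambda$. Moreover $\alpha(\lambda)\preceq\delta(\lambda+1)$, and $\alpha(\lambda)\succeq\alpha(\lambda')+\delta(\lambda-\lambda')$ for $\lambda_+<\lambda'<\lambda$. In particular, $\alpha(\lambda)$ and $\alpha(\lambda)-Z$ are both $\succeq\delta(\lambda-\lambda_+)$.*
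2. *There are $B\succ0$ and $\rho\in(0,1)$ with $S_{\alpha(\lambda)}(B)\preceq\rho B$. For $\lambda\in[\lambda_++\kappa,\lambda^*+1]$, one can take $c\preceq B\preceq C$ and $\rho\le1-c$.*
3. *If $\alpha$ is admissible, $\Psi(\alpha)=\lambda$, and $S_\alpha$ has spectral radius less than one, then $\alpha=\alpha(\lambda)$.*
4. *The functions $\alpha(\cdot)$ and $H(\cdot)$ extend holomorphically, with norms at most $C$, to the $c$-neighbourhood of $[\lambda_++\kappa,\lambda^*+1]$. On $(\lambda_+,\infty)$ we have $H'\succeq I$.*

*Proof.* Put $\Phi_\lambda(\alpha)=\delta(\lambda-\mathbb E\varphi_\alpha(Z))$. Then $\Psi(\alpha)\preceq\lambda$ if and only if $\alpha\preceq\Phi_\lambda(\alpha)$. We call such an admissible $\alpha$ a subsolution. One exists because $\lambda>\lambda_+$. Matrix inversion is decreasing and convex, so $\Phi_\lambda$ is increasing and
$$\Phi_\lambda(\beta)\preceq\Phi_\lambda(\alpha)+S_\alpha(\beta-\alpha).\tag{5}$$

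*Part 1.* The matrix $\delta(\lambda-\mathbb EZ)$ dominates every value of $\Phi_\lambda$. The iterates of $\Phi_\lambda$ started there decrease and stay above every subsolution. Their limit is therefore a fixed point and the largest subsolution. Since $\alpha(\lambda')$ is a subsolution,
$$\alpha(\lambda)\succeq\Phi_\lambda(\alpha(\lambda'))=\alpha(\lambda')+\delta(\lambda-\lambda').$$
Letting $\lambda'\downarrow\lambda_+$ gives the last claim.

*Part 2.* Take $\lambda'=(\lambda+\lambda_+)/2$ and $B=\alpha(\lambda)-\alpha(\lambda')$. Inequality (5) with $\beta=\alpha(\lambda')$ gives $S_{\alpha(\lambda)}(B)\preceq B-\delta(\lambda-\lambda')$. Part 1 gives $\delta(\lambda-\lambda')\preceq B\preceq\delta(\lambda+1)$.

*Part 3.* The matrix $N=\alpha(\lambda)-\alpha$ is positive semidefinite. By (5), $N\preceq S_\alpha(N)\preceq S_\alpha^k(N)\to0$.

*Part 4.* By Part 2 and a Neumann series, $\|(\mathrm{id}-S_{\alpha(\lambda)})^{-1}\|\le C$. By Part 1, $\Psi$ and $R$ are holomorphic and bounded on the complex symmetric matrices within distance $c$ of $\alpha(\lambda)$. The inverse function theorem gives a holomorphic solution of $\Psi(\alpha)=z$ on a disc of radius $c$ about $\lambda$.

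After decreasing $c$, this solution satisfies the hypotheses of Part 3 for real $z$. It therefore equals $\alpha(z)$, and the local extensions agree. The same argument shows differentiability at every $\lambda>\lambda_+$. Finally, $\alpha(\cdot)$ is increasing and $R(\cdot)$ is decreasing, so $H'\succeq I$. $\blacksquare$

We record two consequences. First, $\Psi\succeq-1$ and $\varphi_{2I}(Z)\preceq2$. For $\lambda>2/\delta+2$ this gives $\alpha(\lambda)\succeq2$ and $H(\lambda)\succeq\lambda-2$. Hence
$$-1\le\lambda_+\le\Lambda_j\le\lambda^*-2.$$
Second, the ordered eigenvalues of $H$ increase with slope at least one. So for $\lambda>\lambda_+$,
$$\|H(\lambda)^{-1}\|\le1/\min_j|\lambda-\Lambda_j|.\tag{6}$$

## Appendix B. Inserting the samples one at a time

For an $rd\times rd$ matrix $N$ with $d\times d$ blocks $N_{kl}$, let $\langle N\rangle$ be the $r\times r$ matrix with entries $n^{-1}\operatorname{tr}N_{kl}$. This map preserves the order, and
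$$\|\langle N\rangle\|\le\|N\|_*/n,\qquad\|\langle N\rangle\|\le C\|N\|_F/\sqrt n.$$
Put $\mathbf a=I_r\otimes a\in\mathbb R^{rd\times r}$. Then $Z\otimes aa^\top=\mathbf aZ\mathbf a^\top$ and $\mathbb E\,\mathbf a^\top N\mathbf a=n\langle N\rangle$.

**Proposition B.1.** *Let $\lambda\in[\lambda_++\kappa,\lambda^*+1]$. Let $L$ be deterministic and symmetric, with $\|L\|_F\le C$ and $H(\lambda)+L\succeq c$. Let $x,x'$ be deterministic unit vectors. Then w.o.p., uniformly in these choices, $\lambda-D+L\succ0$ and*
$$\big\|\langle(\lambda-D+L)^{-1}\rangle-\alpha(\lambda)^{-1}\big\|\le n^{-1/2+\varepsilon},$$
$$\big|x^\top\big[(\lambda-D+L)^{-1}-(H(\lambda)+L)^{-1}\big]x'\big|\le n^{-1/2+\varepsilon}.$$

*Proof.* By polarization we may take $x'=x$. Put $\eta=\min\{\varepsilon/5,1/20\}$. Abbreviate $\alpha=\alpha(\lambda)$, $\varphi=\varphi_\alpha(Z)$ and $R=R(\alpha)$. Define
$$H_m=H(\lambda)+L-\frac1n\sum_{i\le m}\big(Z_i\otimes a_ia_i^\top-R\big),$$
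so that $H_n=\lambda-D+L$.

Take $B$ and $\rho$ from Lemma A.2, and put $\mathbf B=B\otimes I_d$ and $X_*=\delta\alpha^{-1}B\alpha^{-1}$. Then $c\preceq X_*\preceq C$. Since $\varphi\alpha^{-1}=Z(\alpha-Z)^{-1}$,
$$\mathbb E[\varphi X_*\varphi]=S_\alpha(B)\preceq\rho B.\tag{7}$$
For $t\in[0,1]$ let $u(t)=\big(\frac{1+\rho}2-\rho t\big)^{-1}$. Then $u'=\rho u^2$, $u(0)\ge1+c$ and $u(1)\le C$.

**Step 0: a stopped process.** For a matrix $G_m\succ0$, put
$$e_m=\|\langle G_m\rangle-\alpha^{-1}\|,\qquad X_m=\langle G_m\mathbf BG_m\rangle.$$
Call $G_m$ *good* if
$$e_m\le n^{-1/4},\qquad X_m\preceq u(m/n)X_*,\qquad\|G_m\|\le n^\eta.$$
The second condition implies $\|G_m\|_F^2\le Cn$.

Start from $G_0=H_0^{-1}$. By (4), Lemma A.1 and the resolvent identity, $\|G_0-\delta\alpha^{-1}\otimes I_d\|_F\le C$. Thus $e_0$ and $\|X_0-X_*\|$ are $O(n^{-1/2})$, and $G_0$ is good.

Let $\Omega_m$ be the event that
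$$\|\mathbf a_{m+1}^\top N\mathbf a_{m+1}-n\langle N\rangle\|\le n^\eta\|N\|_F\quad\text{for }N\in\{G_m,\ G_m\mathbf BG_m,\ G_mxx^\top G_m\}.$$
By (A1), it holds w.o.p. conditionally on the first $m$ samples, uniformly in those samples.

Call step $m$ *active* if $G_0,\dots,G_m$ are good and $\Omega_0,\dots,\Omega_{m-1}$ occurred. If step $m$ is active and $\Omega_m$ occurs, set $G_{m+1}=H_{m+1}^{-1}$; Step 1 shows that this matrix exists and is positive definite. Otherwise set $G_{m+1}=G_m$.

We will show that w.o.p. every $G_m$ is good. It then follows that w.o.p. all steps are active and $G_n=H_n^{-1}\succ0$.

**Step 1: a single update.** Consider an active step. Write $G=G_m$, $X=X_m$ and $\Delta=G_{m+1}-G_m$. Let $(a,Z)$ be the new sample, $\Omega=\Omega_m$, and let $\mathbb E_m$ be expectation over the new sample. Put $\omega_m=e_m+n^{\eta-1/2}$.

On $\Omega$, the matrix $M=\mathbf a^\top G\mathbf a/n$ satisfies $\|M-\alpha^{-1}\|\le C\omega_m$. Hence $M^{-1}-Z\succeq c$, and
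$$\hat\varphi:=Z(I-MZ)^{-1}=\varphi_{M^{-1}}(Z)\quad\text{satisfies}\quad\|\hat\varphi-\varphi\|\le C\omega_m.$$
The nonzero eigenvalues of $G^{1/2}\mathbf aZ\mathbf a^\top G^{1/2}/n$ are eigenvalues of $M^{1/2}ZM^{1/2}\prec I$. Therefore $H_m-\mathbf aZ\mathbf a^\top/n\succ0$. By Woodbury's identity, its inverse is
$$\tilde G=G+Q,\qquad Q=\frac1nG\mathbf a\hat\varphi\mathbf a^\top G.$$
On $\Omega$ we also have $\|G\mathbf a\|_F^2\le Cn$ and $\|\mathbf a^\top Gx\|^2\le Cn^{3\eta}$. Consequently
$$\|Q\|_*\le C,\qquad\|Qx\|\le Cn^{(3\eta-1)/2},\qquad|x^\top Qx|\le Cn^{3\eta-1}.$$

Since $\|\tilde G\|\le2n^\eta$ and $\|R\|\le C$, we get $H_{m+1}=\tilde G^{-1}+R/n\succ0$ and
$$G_{m+1}=\tilde G-\frac1n\tilde GR\tilde G+\frac1{n^2}\tilde GRG_{m+1}R\tilde G.$$
Using $\tilde GR\tilde G-GRG=QR\tilde G+GRQ$, we obtain
$$\Delta=\mathbf 1_\Omega\Big(Q-\frac1nGRG\Big)+\mathcal E,\qquad\|\mathcal E\|_*\le Cn^{3\eta-1},\qquad|x^\top\mathcal Ex|\le Cn^{3\eta-3/2}.\tag{8}$$
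In particular, $\|\Delta\|_*\le C$ and $\|\Delta-\mathbf 1_\Omega Q\|\le Cn^{3\eta-1}$.

The two main terms of (8) cancel in expectation:
$$\mathbb E_m\Big[\mathbf 1_\Omega\Big(Q-\frac1nGRG\Big)\Big]=\frac1nG\Theta G,\qquad\|\Theta\|\le C\omega_m.\tag{9}$$
Indeed,
$$\Theta=\mathbb E_m[\mathbf 1_\Omega(\hat\varphi-\varphi)\otimes aa^\top]-\mathbb E_m[\mathbf 1_{\Omega^c}(\varphi\otimes aa^\top-R)].$$
Lemma A.1 bounds the first term by $C\omega_m$. The second has norm at most $C\,\mathbb P_m(\Omega^c)^{1/2}$, because (A1) gives $\mathbb E\langle a,w\rangle^4\le C$ for unit $w$.

In Steps 2, 3 and 5 we split a process into its martingale part and its drift. We bound the martingale entrywise by Azuma's inequality, for all $m\le n$ at once. Inactive steps contribute zero.

**Step 2: the partial trace.** We have $\|\langle\Delta\rangle\|\le C/n$, so the martingale part of $\langle G_m\rangle$ is $O(n^{\eta-1/2})$ w.o.p. By (8) and (9), $\|\mathbb E_m\langle\Delta\rangle\|\le C\omega_m/n$. Thus
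$$e_m\le Cn^{\eta-1/2}+\frac Cn\sum_{l<m}e_l.$$
Gronwall's inequality gives, w.o.p.,
$$\max_me_m\le Cn^{\eta-1/2}.\tag{10}$$

**Step 3: the Riccati inequality.** The increment of $X_m$ is
$$\langle\Delta\mathbf BG+G\mathbf B\Delta\rangle+\langle\Delta\mathbf B\Delta\rangle.$$
It has norm at most $Cn^{\eta-1}$, so the martingale part is $O(n^{2\eta-1/2})$ w.o.p.

By (8) and (9), $\|\mathbb E_m\Delta\|_*\le Cn^{-1/4}$. The first term therefore has conditional mean $O(n^{\eta-5/4})=o(1/n)$.

The second term equals $\mathbf 1_\Omega\langle Q\mathbf BQ\rangle+O(n^{3\eta-2})$. On $\Omega$,
$$Q\mathbf BQ=\frac1nG\big(\hat\varphi\hat X\hat\varphi\otimes aa^\top\big)G,\qquad\hat X=\frac1n\mathbf a^\top G\mathbf BG\mathbf a=X+O(n^{2\eta-1/2}).$$
By Lemma A.1, treating $\Omega^c$ as in (9),
$$\mathbb E_m[\mathbf 1_\Omega\hat\varphi\hat X\hat\varphi\otimes aa^\top]=\mathbb E_m[\varphi X\varphi]\otimes I_d+N_1+N_2,$$
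with $\|N_1\|_F\le C$ and $\|N_2\|\le Cn^{-1/4}$. Both remainders are negligible, since $\|\langle GN_1G\rangle\|\le Cn^{2\eta-1/2}$ and $\|\langle GN_2G\rangle\|\le Cn^{-1/4}$.

Goodness and (7) give $\mathbb E_m[\varphi X\varphi]\preceq\rho\,u(m/n)B$. Using goodness once more,
$$\mathbb E_m[X_{m+1}-X_m]\preceq\frac1n\big(\rho\,u(m/n)^2+o(1)\big)X_*,$$
uniformly in $m$. This bound also holds at inactive steps. The function $u'=\rho u^2$ is increasing, so its left Riemann sums are at most its integral. Therefore, w.o.p., for all $m$,
$$X_m\preceq\big(1+u(m/n)-u(0)+o(1)\big)X_*\preceq u(m/n)X_*.\tag{11}$$

**Step 4: the operator norm.** Fix an integer $k\ge2$. Constants in this step may depend on $k$. Work on $\Omega$ at an active step.

Put $\mu_l=n^{-1}\operatorname{tr}(\mathbf a^\top G^{l+2}\mathbf a)$. These are the moments of a positive measure on $(0,\infty)$ with mass $\mu_0\le C$.

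Expand $\operatorname{tr}(G+Q)^k$ into words. By cyclicity, a word with $j\ge2$ letters $Q$ has trace
$$\operatorname{tr}\prod_{i=1}^j\Big(\hat\varphi\,\frac1n\mathbf a^\top G^{l_i+2}\mathbf a\Big),\qquad l_1+\dots+l_j=k-j.$$
By Hölder's inequality its modulus is at most
$$C\prod_i\mu_{l_i}\le C\mu_0^{j-1}\mu_{k-j}\le C(1+\mu_{k-2}).$$
Hence
$$\operatorname{tr}\tilde G^k\le\operatorname{tr}G^k+k\operatorname{tr}(G^{k-1}Q)+C(1+\mu_{k-2}).$$

Next apply Taylor's formula to $s\mapsto\operatorname{tr}(\tilde G^{-1}+sR/n)^{-k}$ on $[0,1]$. Along this path the inverse is $\preceq2\tilde G$. Hölder's inequality for Schatten norms gives
$$\operatorname{tr}G_{m+1}^k\le\operatorname{tr}\tilde G^k-\frac kn\operatorname{tr}(\tilde G^{k+1}R)+\frac C{n^2}\operatorname{tr}\tilde G^{k+2}.$$
Here $\operatorname{tr}\tilde G^{k+2}\le Cn^{2\eta}(1+\operatorname{tr}G^k)$. By telescoping,
$$\|\tilde G^{k+1}-G^{k+1}\|_*\le C(1+\|G\|)^k\le C(1+\operatorname{tr}G^k).$$
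Combining these bounds,
$$\operatorname{tr}G_{m+1}^k-\operatorname{tr}G^k\le k\operatorname{tr}\Big(G^{k-1}\Big(Q-\frac1nGRG\Big)\Big)+C\Big(1+\mu_{k-2}+\frac{\operatorname{tr}G^k}n\Big).$$

Multiply by $\mathbf 1_\Omega$ and take $\mathbb E_m$. We have $\mathbb E_m\mu_{k-2}=\operatorname{tr}G^k/n$. By (9), the first term contributes $(k/n)\operatorname{tr}(G^{k+1}\Theta)$, and $\|G\|\|\Theta\|\le1$ for large $n$. Thus
$$\mathbb E_m\operatorname{tr}G_{m+1}^k\le(1+C/n)\operatorname{tr}G_m^k+C.$$
This also holds at inactive steps, so $\mathbb E\operatorname{tr}G_m^k\le Cn$ for all $m$. By Markov's inequality,
$$\mathbb P\big(\max_m\|G_m\|>n^\eta\big)\le Cn^{2-k\eta}.$$

Since $k$ is arbitrary, this bound, (10) and (11) show that w.o.p. every $G_m$ is good. Positivity follows, and (10) gives the estimate on the partial trace.

**Step 5: quadratic forms.** By (8), $|x^\top\Delta x|\le Cn^{3\eta-1}$. So the martingale part of $x^\top G_mx$ is $O(n^{4\eta-1/2})$ w.o.p. By (8)–(10), each drift term is at most
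$$Cn^{2\eta-1}\omega_m+Cn^{3\eta-3/2}\le Cn^{3\eta-3/2}.$$
Hence $|x^\top(G_n-G_0)x|\le Cn^{4\eta-1/2}$ w.o.p. $\blacksquare$

## Appendix C. Proofs for the eigenvalues

### C.1 Auxiliary results

Put $\lambda_0=\lambda_++\kappa/4$, and let $K$ be as in (4) at $\lambda_0$. Let $L$ be the part of the spectral decomposition of $K$ with eigenvalues above $\kappa/8$.

Since $\|K\|_F\le C$, we can write $L=\Gamma\Gamma^\top$, where $\Gamma$ has at most $C$ columns and $\kappa/8\preceq\Gamma^\top\Gamma\preceq C$. If $L=0$, then $\Gamma$ is empty. Since $\alpha(\lambda_0)/\delta\succeq\kappa/4$ and $H$ is increasing,
$$H(\lambda)+L\succeq\kappa/8\qquad\text{for all }\lambda\ge\lambda_0.$$
Proposition B.1 gives, w.o.p.,
$$\lambda_0-D+L\succ0.\tag{12}$$

Let $J=[\lambda_++\kappa/2,\lambda^*+1]$, and define
$$\hat G(z)=(z-D+L)^{-1},\qquad G(z)=(H(z)+L)^{-1},\qquad\hat F=\Gamma^\top\hat G\Gamma,\qquad F=\Gamma^\top G\Gamma.$$

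**Lemma C.1.** *For deterministic unit vectors $x,x'$, w.o.p.*
$$|x^\top(\hat G(z)-G(z))x'|\le Cn^{-1/2+\varepsilon}$$
*for all $z$ with $\operatorname{Re}z\in J$ and $|\operatorname{Im}z|\le h:=n^{-\varepsilon}$.*

*Proof.* By (12) and Lemma A.2(4), the function $g=x^\top(\hat G-G)x'$ is holomorphic and bounded by $C$ on the $c$-neighbourhood of $J$. In particular it is Lipschitz on $J$. Proposition B.1 on a grid of mesh $1/n$ therefore gives the bound on all of $J$.

For complex $z$, interpolate $g$ at $k$ points of $J$ that are spaced $h$ apart and lie within $kh$ of $\operatorname{Re}z$. The Lagrange coefficients at $z$ are bounded in terms of $k$. By Cauchy's estimates the remainder is $O(h^k)$. Take a fixed $k\ge1/\varepsilon$. $\blacksquare$

### C.2 Proof of Theorem 4.1(a)

Let $\lambda\in J$. We have $\lambda-D=\hat G(\lambda)^{-1}-\Gamma\Gamma^\top$ with $\hat G(\lambda)\succ0$. So $\#\{j:\lambda_j^D>\lambda\}$ is the number of eigenvalues of $\hat F(\lambda)$ above $1$.

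Likewise, $\#\{j:\Lambda_j>\lambda\}$ is the number of negative eigenvalues of $H(\lambda)$, which is the number of eigenvalues of $F(\lambda)$ above $1$. This count is at most $C$.

Next, $-F'=\Gamma^\top GH'G\Gamma\succeq c$ on $J$. Put $s=n^{-1/2+2\varepsilon}$. By Lemma C.1, w.o.p.,
$$F(\lambda+s)\preceq\hat F(\lambda)\preceq F(\lambda-s)\qquad\text{for all }\lambda\in[\lambda_++\kappa,\lambda^*].$$
For these $\lambda$ it follows that
$$\#\{j:\Lambda_j>\lambda+s\}\le\#\{j:\lambda_j^D>\lambda\}\le\#\{j:\Lambda_j>\lambda-s\}.$$
Since $\Lambda_1\le\lambda^*-2$, this is the claim with $2\varepsilon$ in place of $\varepsilon$. $\blacksquare$

### C.3 Proof of Theorem 4.1(b)

Given (a), it suffices to show that $\lambda_{j_d}^D\ge\lambda_+-t$ w.o.p. for each fixed $t>0$.

Part (a) applied to $\pm Z$ gives $\|D\|\le\lambda^*-1$ w.o.p. Proposition B.1 with $L=0$, on a grid, gives w.o.p.
$$\sup_{\lambda\in[\lambda^*,\lambda^*+1]}\big\|\langle(\lambda-D)^{-1}\rangle-\alpha(\lambda)^{-1}\big\|\le n^{-1/4}.\tag{13}$$
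We show that these two bounds imply the claim deterministically for large $d$. Suppose instead that, along a subsequence, there are realizations satisfying both bounds with $\lambda_{j_d}^D<\lambda_+-t$.

**Passing to a limit.** Along a further subsequence, the following all converge:

- the ratio $\delta$, whose limit we still call $\delta$;
- the edge, $\lambda_+\to\ell$;
- the law of $Z$, weakly to some $\nu$;
- the matrix-valued measures $A\mapsto\delta\langle\mathbf 1_A(D)\rangle$, weakly to some $\mathsf V$.

The measure $\mathsf V$ is positive and compactly supported, with total mass $I_r$. Since $j_d=o(d)$, it has no mass above $b:=\ell-t$. Define
$$\beta(z)=\delta\Big(\int\frac{\mathsf V(ds)}{z-s}\Big)^{-1}.$$
For $\operatorname{Im}z>0$ we have $\operatorname{Im}\beta(z)\succ0$. The function $\beta$ is holomorphic across $(b,\infty)$, and there it is positive definite and strictly increasing. Also $\beta(z)/z\to\delta I_r$ at infinity.

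By (13), $\alpha(\lambda)\to\beta(\lambda)\succeq2$ on $[\lambda^*,\lambda^*+1]$. On that interval, therefore,
$$\beta(z)/\delta+\int\varphi_{\beta(z)}(\xi)\,\nu(d\xi)=zI_r.\tag{14}$$
By the identity theorem, (14) holds on the whole upper half-plane.

**Admissibility below $\ell$.** Put $g_\xi(z)=\operatorname{tr}[\xi(\beta(z)-\xi)^{-1}\xi]$. On the upper half-plane $\operatorname{Im}g_\xi\le0$, and $zg_\xi(z)\to\operatorname{tr}\xi^2/\delta$ at infinity. By the Nevanlinna representation, $g_\xi(z)=\int\varrho_\xi(ds)/(z-s)$ for a finite positive measure $\varrho_\xi$.

By (14), the imaginary part of $\int g_\xi\,\nu(d\xi)$ tends to zero locally uniformly as $z$ approaches $(b,\infty)$. Stieltjes inversion and Fatou's lemma then give $\varrho_\xi((b,\infty))=0$ for $\nu$-almost every $\xi$.

For such $\xi$ we claim that $\beta(\lambda)\succ\xi$ for all $\lambda>b$. This is true for large $\lambda$. If it fails somewhere, there is a largest $\bar\lambda>b$ at which $\beta(\bar\lambda)-\xi$ has a kernel vector $w\ne0$. Then $\xi w=\beta(\bar\lambda)w\ne0$, and
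$$g_\xi(\lambda)\ge\frac{\|\xi w\|^2}{w^\top(\beta(\lambda)-\xi)w}\to\infty\qquad\text{as }\lambda\downarrow\bar\lambda.$$
This contradicts $\varrho_\xi((b,\infty))=0$.

By strict monotonicity, $\beta_0:=\beta(b+t/2)$ satisfies $\beta_0\succeq\xi+c'$ on $\operatorname{supp}\nu$ for some $c'>0$. By continuity, (14) holds at $z=b+t/2$.

By (A4), every limit point of the supports of $Z$ lies in $\operatorname{supp}\nu$. So $\beta_0$ is admissible for large $d$, and $\Psi(\beta_0)\to(\ell-t/2)I_r$. This contradicts $\lambda_+\to\ell$.

Almost sure convergence follows from the Borel–Cantelli lemma. $\blacksquare$

## Appendix D. Proof of Theorem 4.2

We keep the notation of Appendix C.1. Woodbury's identity gives
$$(z-D)^{-1}=\hat G+\hat G\Gamma(I-\hat F)^{-1}\Gamma^\top\hat G,\qquad H^{-1}=G+G\Gamma(I-F)^{-1}\Gamma^\top G,$$
and also $(I-F)^{-1}=I+\Gamma^\top H^{-1}\Gamma$. Apply Lemma C.1 to $x$, $x'$ and the columns of $\Gamma$. We obtain, w.o.p.,
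$$\big|x^\top[(z-D)^{-1}-H(z)^{-1}]x'\big|\le Cn^{-1/2+3\varepsilon}\tag{15}$$
for all $z$ in the region of that lemma at which $\|H(z)^{-1}\|\le2/h$.

**Part (a).** By Theorem 4.1(a), we may assume $b_2\le\lambda^*$. Consider the rectangle with corners $b_1\pm ih$ and $b_2\pm ih$.

For $\lambda\in[b_1,b_2]$ and $0<|s|\le h$,
$$H(\lambda+is)=H(\lambda)+isH'(\lambda)+O(s^2).$$
Since $H'\succeq I$, this gives $\|H(\lambda+is)^{-1}\|\le2/|s|$. So $H^{-1}$ has only real poles in the rectangle, and (15) applies on the horizontal sides. On the vertical sides, (6) gives $\|H^{-1}\|\le2/\kappa$, so (15) applies there as well.

Now integrate around the rectangle and divide by $2\pi i$. The integral of $(z-D)^{-1}$ is the spectral projection of $D$ onto $[b_1,b_2]$.

It remains to compute the residue of $H^{-1}$ at an outlier location $\Lambda$. Split the space into $\ker H(\Lambda)$ and its orthogonal complement. The off-diagonal blocks of $H(z)$ are $O(|z-\Lambda|)$, and the block on the complement is invertible near $\Lambda$. The Schur complement on the kernel is therefore
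$$(z-\Lambda)V^\top H'(\Lambda)V+O(|z-\Lambda|^2).$$
Hence the pole is simple, with residue $P_\Lambda$. This proves (a), since $\varepsilon$ is arbitrary.

**Part (b).** Put $\lambda=\lambda_++t$. Apply Theorem 4.1(a) and (15) with $t/2$ in place of $\kappa$. By (6), $\|H(\lambda)^{-1}\|\le1/t$, so (15) is available at $\lambda$.

W.o.p., $D$ has no eigenvalue in $[\lambda_++2t/3,\lambda_++3\kappa/4]$, and
$$\sum_j\frac{\langle x,v_j^D\rangle^2}{\lambda-\lambda_j^D}\le\|H(\lambda)^{-1}\|+o(1).$$
The eigenvalues above $\lambda$ contribute at least $-2/\kappa$ in total. All other terms are nonnegative. Those with $|\lambda_j^D-\lambda_+|\le t$ have denominator in $(0,2t]$. Rearranging gives the claim. $\blacksquare$

## Appendix E. Proof of Theorem 4.3

### E.1 Auxiliary results

For random matrices $Y,Y'$, write $Y\otimes Y'=(Y\otimes I)(I\otimes Y')$. The Cauchy–Schwarz inequality gives
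$$\|\mathbb E[Y\otimes Y']\|\le\|\mathbb E\,YY^\top\|^{1/2}\,\|\mathbb E\,Y'^\top Y'\|^{1/2}.\tag{16}$$
The second part of the next lemma is a form of Haagerup's inequality [Haa85].

**Lemma E.1.** *Let $f,g$ be square-integrable random symmetric matrices, and put $\gamma=\|\mathbb E[g\otimes g]\|$.*

1. *$\gamma=\lambda_1(\mathbb E[g\otimes g])$.*
2. *If $\mathbb E[fBf]\preceq bB$ for some $B\succ0$, then $\|\mathbb E[f\otimes g]\|\le\sqrt{b\gamma}$.*

*Proof.* For independent copies $g_i$ of $g$ we have $\operatorname{tr}(\mathbb E[g\otimes g])^k=\mathbb E(\operatorname{tr}g_1\cdots g_k)^2\ge0$. Taking $k$ odd and large proves Part 1.

For Part 2, the map $\mathcal G(N)=\mathbb E[gNg]$ has matrix $\mathbb E[g\otimes g]$. For $\gamma'>\gamma$, the matrix $N=\sum_{k\ge0}\gamma'^{-k}\mathcal G^k(I)$ satisfies $N\succ0$ and $\mathcal G(N)\preceq\gamma'N$.

Apply (16) to $Y=B^{-1/2}fB^{1/2}$ and $Y'=N^{1/2}gN^{-1/2}$. This gives $\|\mathbb E[Y\otimes Y']\|\le\sqrt{b\gamma'}$. The symmetric matrix $\mathbb E[f\otimes g]$ is similar to $\mathbb E[Y\otimes Y']$, so it obeys the same bound. Let $\gamma'\downarrow\gamma$. $\blacksquare$

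### E.2 Proof of part (a)

Let $\lambda>\lambda_+$, $\alpha=\alpha(\lambda)$ and $f=\alpha^{-1/2}\varphi_\alpha(Z)\alpha^{-1/2}$. With $B'=\alpha^{-1/2}B\alpha^{-1/2}$, Lemma A.2(2) gives $\mathbb E[fB'f]\preceq B'/\delta$.

Every vector in $\mathbb R^r\otimes\mathbb R^d$ lies in $\mathbb R^r\otimes\operatorname{range}U$ for some $d\times r$ frame $U$. Lemma E.1 with $g=E_U$ therefore gives $\mathbb E[f\otimes E(y)]\preceq\sqrt{\gamma_r/\delta}$. By (4),
$$H(\lambda)\succeq\big(1-\sqrt{\delta\gamma_r}\big)\,\frac\alpha\delta\otimes I_d.\tag{17}$$
If $\delta\gamma_r\le1$, then $H\succeq0$ on $(\lambda_+,\infty)$. Since $H'\succeq I$, in fact $H\succ0$ there. Hence $\Lambda_1=\lambda_+$.

Now suppose that $\delta\gamma_r\le1-\kappa$ and that the preprocessing is regular. Lemma E.1 with $g=1$ gives $\|\mathbb Ef\|\le\delta^{-1/2}$. The equation $\Psi(\alpha)=\lambda$ reads
$$\lambda\alpha^{-1}=1/\delta+\mathbb Ef.$$
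Since $|\lambda_+|$ is bounded below, $\|\alpha(\lambda_++t)^{-1}\|$ is bounded uniformly over small $t>0$. By (17), $H(\lambda_++t)\succeq c_1$, with $c_1>0$ independent of $t$.

Fix such a $t$ and apply Proposition B.1 with $L=0$. W.o.p., $\lambda_++t-D\succ0$ and
$$x^\top(\lambda_++t-D)^{-1}x\le2/c_1.$$
By Theorem 4.1(b), $\lambda_{j_d}^D\ge\lambda_+-t$ w.o.p. Therefore $\sum_{j\le j_d}\langle x,v_j^D\rangle^2\le4t/c_1$ w.o.p. Apply the Borel–Cantelli lemma and let $t\downarrow0$. $\blacksquare$

### E.3 Proof of part (b)

**The preprocessing.** Let $U$ attain $\gamma:=\gamma_r$. We have $E_U\succeq-I$ and $\mathbb E\,E_U=0$. By (A1) and Jensen's inequality, $\mathbb E\|E_U\|^4\le C$. In particular $\gamma\le C$.

Fix a small $\eta>0$. There is a symmetric matrix function $g(y)$ with
$$\mathbb Eg=0,\qquad g\succeq-(1+\eta),\qquad\mathbb E\|g-E_U\|^2\le\eta^2.$$
It can be chosen bounded and with finitely many values, each of probability bounded below, by constants independent of $d$. To construct it:

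1. Round $E_U$ to a fine finite net of $\{N\succeq-I:\|N\|\le b\}$, for a large constant $b$.
2. Reassign the outcomes with $\|E_U\|>b$, and the net points of very small probability, to the most likely net point.
3. Subtract the mean.

The outcomes with $\|E_U\|>b$ cost at most $4\,\mathbb E\|E_U\|^4/b^2$ in mean square. Choose first $b$, then the net, then the probability cutoff. This makes the error, and hence the subtracted mean, as small as required.

Put
$$\theta=(\delta\gamma)^{-3/4},\qquad f=\theta g,\qquad\mathcal T(y)=I-(I+f)^{-1}.$$
We have $c\le\theta\le(1+\kappa)^{-3/4}$. Also $\delta\theta^2\gamma\le(1+\kappa)^{-1/2}$ and $\delta\theta\gamma\ge(1+\kappa)^{1/4}$. Using Lemma E.1(1) and taking $\eta$ small enough, we get
$$I+f\succeq c,\qquad\delta\|\mathbb E[f\otimes f]\|\le1-c,\qquad\delta\,\lambda_1(\mathbb E[f\otimes E_U])>1.\tag{18}$$
Thus (A3) and (A4) hold. Moreover $I-Z\succeq c$ and $\varphi_I(Z)=f$. Hence $\Psi(I)=I/\delta$ and $S_I(B)=\delta\,\mathbb E[fBf]$.

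**The outlier.** By (18), $B=(\mathrm{id}-S_I)^{-1}(I)$ is bounded. For small $s>0$, the matrix $I-sB$ is admissible and
$$\Psi(I-sB)=(1-s)I/\delta+O(s^2).$$
So $\lambda_+\le1/\delta-c$. Lemma A.2(3) gives $\alpha(1/\delta)=I$.

Since $\mathbb Ef=0$, we have $R(I)=\mathbb E[f\otimes E(y)]$. Its top eigenvalue exceeds $1/\delta$ by (18). Therefore $\Lambda_1>1/\delta\ge\lambda_++c$.

**Regularity.** For $\lambda_+<\lambda\le1/\delta$ we have $\alpha(\lambda)\preceq I$. Hence
$$\lambda=\Psi(\alpha(\lambda))\succeq\alpha(\lambda)/\delta+\mathbb Ef\succ Z/\delta.$$
The matrix $f$ is bounded and centred, and $\mathbb E\|f\|^2\ge c$ by (18). Its positive part therefore satisfies $\mathbb E\operatorname{tr}f_+=\frac12\mathbb E\operatorname{tr}|f|\ge c$. So some value of $Z$ has an eigenvalue at least $c$, and $\lambda_+\ge c$.

**Recovery.** Choose a fixed $\kappa'>0$ with $\Lambda_1\ge\lambda_++2\kappa'$, and construct $L=\Gamma\Gamma^\top$ as in Appendix C.1 with $\kappa'$. By (12) and Theorem 4.1(a), w.o.p.,
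$$(v_1^D)^\top Lv_1^D\ge\lambda_1^D-\lambda_0\ge\kappa'.$$
Let $\mathcal U$ be spanned by the $d$-dimensional blocks of the columns of $\Gamma$. It is deterministic and has bounded dimension. Since $L\preceq C\,I_r\otimes\Pi_{\mathcal U}$, weak recovery follows.

For model (1) with Gaussian design, the range of $E(y)$ lies in $\mathcal W$. The ranges of $K$ and $L$ then lie in $\mathbb R^r\otimes\mathcal W$, so $\mathcal U\subset\mathcal W$. $\blacksquare$

### E.4 Proof of (3)

Put $\mathsf F=\mathbb E[E(y)\otimes E(y)]$ and $\Sigma=\mathbb E[E(y)^2]$. Since $\gamma_r$ is the norm of a compression of $\mathsf F$, we have $\gamma_r\le\gamma_\infty$.

Let $\Pi$ project onto the top $r$ eigenvectors of $\Sigma$. By (16),
$$\|(\Pi^\perp\otimes I)\mathsf F\|\le\big(\lambda_{r+1}(\Sigma)\lambda_1(\Sigma)\big)^{1/2}\le\operatorname{tr}\Sigma/\sqrt r.$$
By symmetry the same bound holds for $(I\otimes\Pi^\perp)\mathsf F$. Hence
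$$\|\mathsf F-(\Pi\otimes\Pi)\mathsf F(\Pi\otimes\Pi)\|\le4\operatorname{tr}\Sigma/\sqrt r.$$
Since $\operatorname{tr}\Sigma=\mathbb E\|E(y)\|_F^2$, this is the middle inequality of (3).

For the last one, assume the $\chi^2$-divergence is finite, and let $\ell_y=dP_{a|y}/dP_a$. For $\|N\|_F=1$, (A1) gives
$$\operatorname{tr}(NE(y))=\int(a^\top Na-\operatorname{tr}N)(\ell_y-1)\,dP_a\le C_2\|\ell_y-1\|_{L^2(P_a)}.$$
Maximize over $N$, square, and average over $y$. $\blacksquare$
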